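\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\md}[1]{\|#1\|}
\newcommand{\Ks}[1]{\mbox{$\mathbf{K}{*}\mathbf{#1}$}}
\newcommand{\UU}{\mbox{$\mathbf{U8.2}$}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sL}{\mathsf{L}}
\begin{document}

\title{One-step postulates cannot exclude\\ forgetful belief revision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The AGM postulates allow an agent to disregard its theory $K$ whenever the
new information $\varphi$ contradicts it. We ask what additional postulates
can achieve. A one-step postulate is a universal condition on statements
$\psi\in K*\varphi$ that may relate any number of theories, but neither
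iterates revisions nor mentions the vocabulary. Every set of such postulates
that contains success and consistency, and is satisfiable in arbitrarily large
propositional languages, is shown to have a model in which the revisions by
$\varphi$ of all theories contradicting $\varphi$ form a chain. This is a weak
form of Freund and Lehmann's minimal influence postulate. The AGM postulates
have exactly 72 maximal consistent one-step extensions, and consistency of
one-step postulates with them is coNP-complete. For first-order postulates,
iterated ones included, that are required to hold in all finite languages and
under all background assumptions, consistency with AGM is undecidable. It
becomes decidable in the presence of one half of Katsuno and Mendelzon's
postulate U8.
\end{abstract}

\section{Introduction}

\subsection{Belief revision}

In the framework of Alchourr\'on, G\"ardenfors and Makinson~\cite{AGM}, an
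agent that holds a theory $K$ and learns a formula $\varphi$ moves to a theory
$K*\varphi$. The guiding idea is that as much of $K$ as possible should
survive. Freund and Lehmann~\cite{FL} call this {\em maximal retention}. They
call a revision {\em severe} if $\neg\varphi\in K$, and {\em mild} otherwise.
The AGM postulates secure retention for mild revisions. For severe revisions
they do not even require that the result depend on $K$.

Makinson and G\"ardenfors~\cite{MG} pointed out that the possibility of
varying $K$ is what could make revision a richer subject than nonmonotonic
inference, and that the postulates leave it unused. It is natural to think
that some postulates, relating the revisions of different theories, are
missing. Candidates have usually been examined one at a time. This paper
examines all the candidates of a given logical form together.

\subsection{The AGM postulates}
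\label{sub:AGM}

A {\em language} is a classical propositional language with finitely or
infinitely many variables. Its valuations are called worlds, and $W$ is the
set of worlds. A theory is a set of formulas closed under logical consequence,
$\Cn$. The inconsistent theory is allowed, as in~\cite{FL}. We write $\md{K}$
and $\md{\varphi}$ for sets of models, $\Th(S)$ for the set of formulas true
throughout $S\subseteq W$, and $[n]$ for $\{1,\dots,n\}$. The postulates are:
\begin{description}
\item[\Ks1] $K*\varphi$ is a theory.
\item[\Ks2] $\varphi\in K*\varphi$ (success).
\item[\Ks3] $K*\varphi\subseteq\Cn(K,\varphi)$.
\item[\Ks4] $\Cn(K,\varphi)\subseteq K*\varphi$, provided $\neg\varphi\notin K$.
\item[\Ks5] $K*\varphi$ is consistent, provided $\varphi$ is (consistency).
\item[\Ks6] $K*\varphi=K*\psi$, provided $\varphi$ and $\psi$ are equivalent.
\item[\Ks7] $K*(\varphi\wedge\psi)\subseteq\Cn(K*\varphi,\psi)$.
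\item[\Ks8] $\Cn(K*\varphi,\psi)\subseteq K*(\varphi\wedge\psi)$, provided
$\neg\psi\notin K*\varphi$.
\end{description}
An {\em operation} is a function $*$, defined for all theories and formulas of
a language, that satisfies \Ks1 and \Ks6. An {\em AGM revision} satisfies all
eight postulates.

Let $V$ be a finite nonempty set. A {\em finite revision} on $V$ is a binary
function $f$ on the subsets of $V$ such that:
\begin{itemize}
\item $f(X,A)\subseteq A$, and $f(X,A)$ is nonempty if $A$ is;
\item $f(X,A)=X\cap A$ if the right-hand side is nonempty;
\item $f(X,A\cap B)=f(X,A)\cap B$ if the right-hand side is nonempty.
\end{itemize}
The AGM revisions of a finite language correspond to the finite revisions on
$W$. It is well known~\cite{Grove,KM91} that a finite revision amounts to a
total preorder on $V-X$ for each $X$: if $A$ is disjoint from $X$, then
$f(X,A)$ is the set of minimal elements of $A$. The equivalence classes of
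this preorder are its {\em levels}.

\subsection{What additional postulates can do}

We consider first the {\em one-step} postulates. They are the universal
conditions on statements $\psi\in K*\varphi$, with any number of theories and
formulas and any Boolean structure. The exact definition, and what it leaves
out, are in section~\ref{sub:def}. A set of postulates is called consistent if
it can be satisfied in arbitrarily large languages.
\begin{itemize}
\item Every consistent set of one-step postulates containing \Ks2 and \Ks5 has
a model in which each consistent $\varphi$ has a complete consistent theory
that includes all severe revisions by $\varphi$ (Theorem~\ref{th:weak}). Of
any two formulas $\psi$ and $\neg\psi$, one is then lost in every severe
revision by $\varphi$, whatever the agent believed. In this sense one-step
postulates cannot enforce retention.
\item A set of one-step postulates is consistent with AGM iff it holds for one
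of 72 explicit revisions, none of which can be omitted (Theorem~\ref{th:72}).
This decides every question of consistency with AGM for finitely many
postulates of this form.
\end{itemize}
We then admit iterated revisions and arbitrary quantifiers, for finite
languages, and require the postulates to hold under every background
assumption. Consistency with AGM is now undecidable (Theorem~\ref{th:undec}).
It is decidable if the postulate \UU\ of~\cite{FL} is included, and there is
then always a model in which each severe revision uses only a bounded number
of the models of $K$ (Theorem~\ref{th:dec}).

\subsection{Plan of this paper}

Section~\ref{sec:prev} reviews earlier work. Section~\ref{sec:one} defines
one-step postulates and a finite family of operations.
Section~\ref{sub:rep} proves the main result: every consistent set of one-step
postulates holds for a member of this family. Its consequences for retention
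and for the extensions of AGM are drawn in sections~\ref{sub:weak}
and~\ref{sub:72}. Section~\ref{sec:iter} treats iterated revisions, and
section~\ref{sec:close} lists open questions.

\section{Previous work}
\label{sec:prev}

\subsection{The Freund and Lehmann postulate}

The most obvious way to relate different theories is monotonicity:
$K\subseteq K'$ implies $K*\varphi\subseteq K'*\varphi$.
G\"ardenfors~\cite{Gard} showed that it conflicts with the AGM postulates.
Monotonicity is one half of Katsuno and Mendelzon's postulate U8~\cite{KM92}.
The other half was isolated in~\cite{FL}:
\[
\UU\qquad (K*\varphi)\cap(K'*\varphi)\subseteq (K\cap K')*\varphi .
\]
Freund and Lehmann proposed the {\em minimal influence} postulate:
\[
\Ks9\qquad \text{if } \neg\varphi\in K\cap K',\text{ then } K*\varphi=K'*\varphi .
\]
They showed that the AGM revisions satisfying it correspond to the rational,
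consistency-preserving relations. Revisions governed by a single ordering were
studied further by Areces and Becher~\cite{AB}.

Freund and Lehmann also found that each earlier proposal they examined was
either inconsistent with AGM or a consequence of \Ks1--\Ks9. Monotonicity and
Darwiche and Pearl's (C2)~\cite{DP} are of the first kind, while \UU, (C1),
(C3) and (C4) are of the second. So none of the consistent proposals makes a
severe revision depend on $K$. This observation is the starting point of the
present paper.

\subsection{The Parikh postulate}
\label{sub:parikh}

The failure of the AGM postulates to express minimal change has been stressed
by Parikh~\cite{Parikh}, Rott~\cite{Rott} and Tennant~\cite{Tennant}. Parikh's
remedy is a postulate protecting the beliefs that are expressed in a
vocabulary unrelated to $\varphi$. In the simplest case it requires, for a
variable $p$ and a consistent formula $\beta$ in which $p$ does not occur,
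\begin{equation}
\label{eq:parikh}
\Cn(\neg p\wedge\beta)*p=\Cn(p\wedge\beta).
\end{equation}
Unlike the AGM postulates, it refers to the variables that occur in a formula.
It will follow from Theorem~\ref{th:weak} that no consistent set of one-step
postulates containing \Ks2 and \Ks5 guarantees~(\ref{eq:parikh}) for even one
pair $\beta$, $\neg\beta$.

\subsection{Results about postulates in general}

Tur\'an and Yaggie~\cite{TY} gave a formal definition of a postulate, for a
fixed theory, and exhibited a class of revisions that such postulates cannot
characterize. Ben-Naim~\cite{BN} proved a result of this kind for operators
defined by distances. These results concern the exact description of a given
class. Ours concern the models that every consistent set of postulates must
admit. They are closer in spirit to Makinson's theorem that there are two
maximal consistent normal modal logics~\cite{Mak}, and to its analogues for
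conditional logics, due to Rosella and Weiss~\cite{RW}. Those logics have
models with one world, whereas here the language must be large.

The method of reducing universal sentences to finitely many homogeneous models
is Ramsey's~\cite{Ramsey}. We use the partition theorem of Graham and
Rothschild~\cite{GR}. Its role for Boolean algebras is familiar from the work
of Glasner and Weiss~\cite{GW} and of Kechris, Pestov and
Todorcevic~\cite{KPT}. The coherent families below are canonical objects of
the kind used by Bodirsky and Pinsker~\cite{BP}, and
Proposition~\ref{pr:exist} is an instance of that standard method. Their
explicit determination and the consequences for revision appear to be new.

\section{One-step postulates}
\label{sec:one}

\subsection{The postulates}
\label{sub:def}

{\em Formula terms} $s,t$ are built from formula variables, {\bf true} and
{\bf false} by the connectives. {\em Theory terms} $T,T'$ are built from
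theory variables and terms $\Cn(t)$ by forming $T\cap T'$ and $\Cn(T\cup T')$.
A {\em one-step postulate} is a Boolean combination of {\em atomic statements}
\[
T\subseteq T' \qquad\text{and}\qquad s\in T*t .
\]
An operation satisfies it if it is true for all values of the variables.

The statements $s\in T$ and $s\models t$ are of the first form. An inclusion
between revised theories can be expressed in a conclusion by a fresh formula
variable. For example, \Ks8 reads: if $\neg\psi\notin K*\varphi$ and
$\psi\rightarrow\chi\in K*\varphi$, then $\chi\in K*(\varphi\wedge\psi)$.
In the same way \Ks2--\Ks5, \Ks7, \Ks9, monotonicity and \UU\ are one-step
postulates. So is the maxichoice postulate:
\[
\mathbf{M}\qquad\text{if }\neg\varphi\in K,\text{ then }
\psi\in K*\varphi\text{ or }\neg\psi\in K*\varphi .
\]
The definition does not provide for nested revisions, for the hypothesis that
a theory is complete or that one revised theory includes another, or for
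conclusions that place a formula in the closure of the union of two revised
theories. These are considered in section~\ref{sec:iter}. References to the
vocabulary are excluded throughout.

A set $\Sigma$ of one-step postulates, finite or infinite, is {\em consistent}
if for every $N$ it is satisfied by an operation on some language with at
least $N$ worlds. One operation on an infinite language is enough. The set is
{\em AGM-consistent} if it is consistent together with the AGM postulates.

\subsection{Traces}

A {\em partition} is a sequence $\pi=(\alpha_1,\dots,\alpha_n)$ of consistent,
pairwise inconsistent formulas whose disjunction is a tautology. For
$S\subseteq[n]$ let $\alpha_S=\bigvee_{i\in S}\alpha_i$. The {\em trace} of an
operation $*$ on $\pi$ is the function
\[
f(X,A)=\{i\in[n]\mid\neg\alpha_i\notin\Cn(\alpha_X)*\alpha_A\}
\qquad(X,A\subseteq[n]).
\]
Since $\alpha_S$ is equivalent to $\bigwedge_{i\notin S}\neg\alpha_i$, \Ks1
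gives
\begin{equation}
\label{eq:trace}
\alpha_S\in\Cn(\alpha_X)*\alpha_A\quad\text{iff}\quad f(X,A)\subseteq S .
\end{equation}
For a surjection $h:[n]\to[m]$, let $h\pi$ be the partition whose $j$-th member
is $\alpha_{h^{-1}(j)}$. By \Ks1 and \Ks6, the trace on $h\pi$ is
\begin{equation}
\label{eq:coarse}
(X,A)\longmapsto h\bigl(f(h^{-1}X,h^{-1}A)\bigr).
\end{equation}

A postulate can be evaluated in any binary function $f$ on the subsets of
$[n]$. Variables of both kinds range over subsets, and the connectives are the
Boolean operations. The term $\Cn(t)$ has the value of $t$, $T\cap T'$ is read
as union, and $\Cn(T\cup T')$ as intersection. The statement $T\subseteq T'$
is read as the reverse inclusion, and $s\in T*t$ as $f(T,t)\subseteq s$.

\begin{proposition}
\label{pr:trace}
A one-step postulate satisfied by an operation is satisfied by all its traces.
\end{proposition}
\begin{proof}
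Replace the value $S$ of each variable by $\alpha_S$ or by $\Cn(\alpha_S)$,
according to its kind. By induction, a term of value $S$ then denotes a
formula equivalent to $\alpha_S$, or the theory $\Cn(\alpha_S)$. Atomic
statements keep their truth values, by~(\ref{eq:trace}) and \Ks6.
\end{proof}

\subsection{Operations defined by rules}

Let $V$ be a nonempty well-ordered set and $X,A\subseteq V$. The {\em cells}
of $(X,A)$ are the nonempty sets among
\[
X\cap A,\qquad X-A,\qquad A-X,\qquad V-(X\cup A).
\]
List them as $C_1,\dots,C_r$ in the order of their least elements. The
{\em pattern} of $(X,A)$ records which of the four expressions gives $C_1$,
which gives $C_2$, and so on. A {\em rule} $\rho$ assigns to each pattern, of
length $r$ say, and to each $j\le r$, a {\em cut}
$l\in\{0,j,j+1,\dots,r,\infty\}$. It defines a set $f_\rho^V(X,A)$ by
\[
f_\rho^V(X,A)\cap C_j=
\begin{cases}
\emptyset & \text{if } l=0,\\
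\{v\in C_j\mid v\le\min C_l\} & \text{if } j\le l\le r,\\
C_j & \text{if } l=\infty .
\end{cases}
\]
There are finitely many rules. We write $f^n_\rho$ when $V=[n]$. Given a
language and any well-ordering of its worlds, put
\[
K*_\rho\varphi=\Th\bigl(f_\rho^W(\md K,\md\varphi)\bigr).
\]

A surjection $h:V\to[m]$ is {\em rigid} if
$\min h^{-1}(1)<\dots<\min h^{-1}(m)$. Every division of $V$ into finitely
many blocks is the set of fibres of exactly one rigid map, and a composition
of rigid maps is rigid.

\begin{proposition}
\label{pr:rigid}
If $h:V\to[m]$ is rigid and $X,A\subseteq[m]$, then
$h\bigl(f_\rho^V(h^{-1}X,h^{-1}A)\bigr)=f_\rho^m(X,A)$.
\end{proposition}
\begin{proof}
Let $v_i=\min h^{-1}(i)$. The cells of $(h^{-1}X,h^{-1}A)$ are the sets
$h^{-1}C_j$, and the least element of $h^{-1}C_j$ is $v_{\min C_j}$. The two
patterns are therefore equal. The cuts $0$ and $\infty$ are clear. For the
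others, $h^{-1}(i)$ has an element $v\le v_{\min C_l}$ iff
$v_i\le v_{\min C_l}$, that is, iff $i\le\min C_l$.
\end{proof}

In particular, if the $n$ members of a partition are listed in the order of
their first models, the trace of $*_\rho$ on it is $f_\rho^n$.

\begin{proposition}
\label{pr:transfer}
If every $f_\rho^n$ satisfies a one-step postulate, then $*_\rho$ satisfies
it, in every language and for every well-ordering. Conversely, if $*_\rho$
satisfies it in an infinite language, then every $f_\rho^n$ does.
\end{proposition}
\begin{proof}
Assign theories and formulas to the variables of the postulate. Their sets of
models generate a finite field of subsets of $W$. Let $h:W\to[n]$ be the rigid
map whose fibres are the atoms of this field. In $f_\rho^n$, give each
variable the image under $h$ of its set of models. We have
$\md{K\cap K'}=\md K\cup\md{K'}$ and $\md{\Cn(K\cup K')}=\md K\cap\md{K'}$.
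Hence a term of value $S\subseteq[n]$ has $h^{-1}S$ as its set of models, and
statements $T\subseteq T'$ have the same truth value on both sides. If $T$,
$t$ and $s$ have values $X$, $A$ and $S$, then
\[
s\in T*_\rho t\quad\text{iff}\quad
f_\rho^W(h^{-1}X,h^{-1}A)\subseteq h^{-1}S\quad\text{iff}\quad
f_\rho^n(X,A)\subseteq S,
\]
by Proposition~\ref{pr:rigid}. This proves the first claim. In an infinite
language every $f^n_\rho$ is a trace of $*_\rho$, so the converse follows from
Proposition~\ref{pr:trace}.
\end{proof}

\section{Representation of consistent sets by rules}

\subsection{Representation result}
\label{sub:rep}

Let $f_n$, for $n\ge1$, be binary functions on the subsets of $[n]$. Call the
family {\em coherent} if
\[
f_m(X,A)=h\bigl(f_n(h^{-1}X,h^{-1}A)\bigr)
\]
for all rigid $h:[n]\to[m]$ and all $X,A\subseteq[m]$. We shall show that a
consistent set of postulates holds in a coherent family, and then that every
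coherent family comes from a rule.

The theorem of Graham and Rothschild~\cite{GR} is needed in the following
form. {\em For all $k\le n$ and $c$ there is an $N$ such that, whenever the
rigid maps $[N]\to[k]$ are coloured with $c$ colours, there is a rigid
$g:[N]\to[n]$ for which all maps $h\circ g$, with $h:[n]\to[k]$ rigid, have
the same colour.}

\begin{proposition}
\label{pr:exist}
If $\Sigma$ is consistent, there is a coherent family each member of which is
a trace of an operation satisfying $\Sigma$.
\end{proposition}
\begin{proof}
Fix $n$. Given an operation, call a partition $\pi$ {\em $k$-homogeneous} if
the trace on $h\pi$ is the same for all rigid maps $h$ onto $[k]$. There are
finitely many possible traces on $[k]$. So, by the theorem just quoted, every
long enough partition $\pi$ has a $k$-homogeneous coarsening $g\pi$ of
prescribed length, with $g$ rigid. The length required of $\pi$ does not
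depend on the operation. Since rigid maps compose, $k$-homogeneity survives
further rigid coarsenings.

Take an operation satisfying $\Sigma$ on a large enough language, and apply
this step once for each $k\le n$. We obtain a partition $\pi$ of length $n$
that is $k$-homogeneous for all $k\le n$. Let $f_k$ be the common trace on
$[k]$. If $k\le n$ and $h:[k]\to[m]$ is rigid, choose a rigid $g:[n]\to[k]$.
The traces on $g\pi$ and on $h(g\pi)$ are $f_k$ and $f_m$, so
by~(\ref{eq:coarse}) the sequence $f_1,\dots,f_n$ is coherent.

The finite coherent sequences of traces of operations satisfying $\Sigma$
therefore form an infinite, finitely branching tree. K\"onig's lemma gives the
family.
\end{proof}

\begin{proposition}
\label{pr:form}
For every coherent family there is a unique rule $\rho$ such that
$f_n=f_\rho^n$ for all $n$.
\end{proposition}
\begin{proof}
A {\em configuration} is a triple $(n,X,A)$ with $X,A\subseteq[n]$. Its
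{\em selected} points are those of $f_n(X,A)$. If each cell is divided into
blocks, and the blocks are numbered in the order of their least elements, we
obtain a new configuration with the same pattern. We call this {\em merging}.
By coherence, a block is selected iff one of its points was.

Fix a pattern, of length $r$, and $j\le r$. The {\em gap} of a point
$i\in C_j$ other than $\min C_j$ is the number of cells whose least element is
smaller than $i$. It lies between $j$ and $r$. Let $B$ be the unique
configuration with this pattern in which all cells are singletons. Let $B_g$
be the unique one in which $C_j$ has two points, the second of gap $g$, and
the other cells are singletons. Let $e$ be the statement that the point of
$C_j$ is selected in $B$. Let $d_g$ and $e_g$ be the statements that the
first, respectively the second, point of $C_j$ is selected in $B_g$.

In any configuration with this pattern, merge each cell other than $C_j$ into
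one block. We find:
\begin{enumerate}
\item[(a)] $C_j$ has a selected point iff $e$, by merging $C_j$;
\item[(b)] a point $i\in C_j$ of gap $g$ is selected iff $e_g$, by merging
$C_j-\{i\}$;
\item[(c)] if $C_j$ has a second point, of gap $g$, then $\min C_j$ is
selected iff $d_g$, by merging $C_j-\{\min C_j\}$.
\end{enumerate}

Suppose that $g\le g'$ and that $e_{g'}$ holds. Consider the configuration in
which $C_j$ has three points $c<i<i'$, where $i$ and $i'$ have gaps $g$ and
$g'$, and the other cells are singletons. By (b), $i'$ is selected. Merging
$i'$ with $i$ gives $B_g$, so $e_g$ holds. Merging $i'$ with $c$ also gives
$B_g$, so $d_g$ holds.

In particular $e_g$ implies $d_g$. By (a), applied to $B_g$, $e$ holds iff
$d_g$ or $e_g$ does, and hence iff $d_g$ does. By (a) and (c), $\min C_j$ is
therefore selected iff $e$, in every configuration with this pattern.

If $e$ fails, take the cut $0$. Otherwise let the cut $l$ be the least $g$ for
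which $e_g$ fails, or $\infty$ if there is none. Then $e_g$ holds exactly for
$g<l$, so the selected points of $C_j$ are $\min C_j$ and the points of gap
less than $l$. For finite $l$ these are the points $i\le\min C_l$, as
required.

Different cuts give different results when $C_j$ has a point of every gap, so
the rule is unique.
\end{proof}

\begin{theorem}
\label{th:rep}
A set $\Sigma$ of one-step postulates is consistent iff there is a rule $\rho$
such that $*_\rho$ satisfies $\Sigma$ in every language, for every
well-ordering of the worlds.
\end{theorem}
\begin{proof}
If $\Sigma$ is consistent, Propositions~\ref{pr:exist} and~\ref{pr:form} give
a rule $\rho$ such that each $f_\rho^n$ is a trace of an operation satisfying
$\Sigma$. Apply Propositions~\ref{pr:trace} and~\ref{pr:transfer}. The other
direction is immediate.
\end{proof}

Thus it makes no difference whether one asks for a model in one infinite
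language, in infinitely many finite ones, or in all languages.

\subsection{Consequences for maximal retention}
\label{sub:weak}

Consider the following weakening of minimal influence.
\[
\Ks{9^-}\qquad\text{If }\neg\varphi\in K\cap K',\text{ then }
K*\varphi\subseteq K'*\varphi\text{ or }K'*\varphi\subseteq K*\varphi .
\]

\begin{theorem}
\label{th:weak}
Let $\Sigma$ be a consistent set of one-step postulates containing \Ks2 and
\Ks5. Fix a language and a well-ordering of its worlds, and let $w_\varphi$ be
the first model of $\varphi$. There is an operation that satisfies $\Sigma$
and \Ks{9^-}, and such that
\[
\Cn(\varphi)\subseteq K*\varphi\subseteq\Th(\{w_\varphi\})
\]
whenever $\varphi$ is consistent and $\neg\varphi\in K$. If $\Sigma$ contains
$\mathbf M$, this operation satisfies \Ks9.
\end{theorem}
\begin{proof}
Take the operation $*_\rho$ of Theorem~\ref{th:rep}. If $\varphi$ is
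inconsistent, so is every $K*_\rho\varphi$, by \Ks2. Let $\varphi$ be
consistent and $\neg\varphi\in K$. Then $\md\varphi$ is a cell of
$(\md K,\md\varphi)$. The set $f_\rho^W(\md K,\md\varphi)$ is included in this
cell by \Ks2, and is nonempty by \Ks5. By the definition of a rule it is
therefore a nonempty initial segment of $\md\varphi$. All such segments
contain $w_\varphi$, and any two are comparable. Under $\mathbf M$ the theory
$K*_\rho\varphi$ is complete, so it equals $\Th(\{w_\varphi\})$.
\end{proof}

In this model, the old theory affects only how many of the formulas true in
$w_\varphi$ are adopted. A belief that is false in $w_\varphi$ never survives
a severe revision by $\varphi$, however unrelated to $\varphi$ it may be.
Suppose two agents believe that it is not raining, and disagree on whether a
certain coin fell heads. When both learn that it is raining, at least one
loses its opinion about the coin. The same happens with any formulas in place
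of the rain and the coin, provided the new information is consistent.

Note that \Ks3, \Ks4, \Ks7 and \Ks8 were not assumed. Giving up some of them,
as in the two directions of study suggested at the end of~\cite{FL}, leaves
the conclusion unchanged. The next result shows that auxiliary notions do not
help either.

\begin{proposition}
Theorems~\ref{th:rep} and~\ref{th:weak} remain true if $\Sigma$ may also use
atomic statements $R(T_1,\dots,T_k)$, for finitely many relation symbols $R$.
Here an operation is said to satisfy $\Sigma$ if it does so for some
interpretation of these symbols by relations between theories.
\end{proposition}
\begin{proof}
Add to the trace, for each $R$, the set of tuples $(S_1,\dots,S_k)$ such that
$R(\Cn(\alpha_{S_1}),\dots,\Cn(\alpha_{S_k}))$. There are still finitely many
traces on $[n]$, and the proofs of Propositions~\ref{pr:trace}
and~\ref{pr:exist} are unchanged. They give, along with the $f_n=f_\rho^n$,
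relations $R_n$ such that $R_m(S_1,\dots,S_k)$ iff
$R_n(h^{-1}S_1,\dots,h^{-1}S_k)$, for all rigid $h:[n]\to[m]$.

Given theories $K_1,\dots,K_k$, choose a rigid $g:W\to[n]$ such that each
$\md{K_i}$ is a union of fibres. Let $R(K_1,\dots,K_k)$ hold iff
$R_n(g\md{K_1},\dots,g\md{K_k})$. The choice of $g$ does not matter, because
the coarsest such map is $h\circ g$ for a rigid $h$. The proof of
Proposition~\ref{pr:transfer} now covers the new atomic statements.
\end{proof}

Such a relation may describe a contraction, or an entrenchment ordering
attached to each theory, as long as it respects logical equivalence.

\subsection{The maximal extensions of the AGM postulates}
\label{sub:72}

We now determine the rules that give AGM revisions. Consider three
{\em shapes}, that is, ways of dividing a well-ordered set into levels:
\begin{itemize}
\item $\sF$: all points are on one level;
\item $\sO$: the first point is alone, and all the others are on a second level;
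\item $\sL$: each point has its own level.
\end{itemize}
A {\em type} is a triple $\tau=(\sigma_0,\sigma_1,\sigma_2)$ in which
$\sigma_0$ and $\sigma_1$ are shapes, and $\sigma_2$ is one of
\[
\sF,\quad\sO,\quad\sF\sF,\quad\sO\sF,\quad\sL\sF,\quad
\sF\sL,\quad\sO\sL,\quad\sL\sL .
\]
There are $3\cdot3\cdot8=72$ types. For a subset $X$ of a well-ordered set
$V$, divide $V-X$ into levels according to $\sigma_0$ if $X$ is empty,
according to $\sigma_1$ if $\min V\in X$, and according to $\sigma_2$
otherwise. A pair of shapes means that the points before $\min X$ are divided
according to the first shape and, separately, the points of $V-X$ after
$\min X$ according to the second. The levels are intervals of $V-X$, and are
ordered as in $V$.

Let $f_\tau(X,A)$ be $X\cap A$ if this is nonempty. Otherwise let it be the
intersection of $A$ with the first level that meets $A$, and put
$f_\tau(X,\emptyset)=\emptyset$. Finally let
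$K*_\tau\varphi=\Th(f_\tau(\md K,\md\varphi))$.

\begin{proposition}
\label{pr:types}
Each $f_\tau$ is defined by a rule, and $*_\tau$ is an AGM revision.
Conversely, if $*_\rho$ is an AGM revision on an infinite language, then
$\rho$ is the rule of a type.
\end{proposition}
\begin{proof}
Let $A$ be nonempty and disjoint from $X$, and let $u=\min(V-X)$. If a single
shape applies to $X$, then $f_\tau(X,A)$ is $\{\min A\}$ when the shape is
$\sL$, or when it is $\sO$ and $u\in A$. Otherwise it is $A$. If a pair
applies and $\min A>\min X$, the same holds with the second shape. If a pair
applies and $\min A<\min X$, it holds with the first shape, the value $A$
being replaced by $\{v\in A\mid v<\min X\}$. All these conditions can be read
from the pattern, and all these values are given by cuts. The cases where $A$
is empty or meets $X$ are clear, so $f_\tau$ is defined by a rule.

Postulates \Ks1--\Ks6 are immediate. Let $S=f_\tau(\md K,\md\varphi)$. Then
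$\Cn(K*_\tau\varphi,\psi)=\Th(S\cap\md\psi)$. The set $S\cap\md\psi$ is
nonempty iff $\neg\psi\notin K*_\tau\varphi$, and in that case it equals
$f_\tau(\md K,\md{\varphi\wedge\psi})$. This gives \Ks7 and \Ks8.

For the converse, each $f=f_\rho^n$ is a trace of an AGM revision, and so is a
finite revision by Proposition~\ref{pr:trace}. For $a<b$ outside $X$, the set
$f(X,\{a,b\})$ is a nonempty initial segment of $\{a,b\}$, so it contains $a$.
Hence the levels for $X$ are intervals of $[n]-X$, in their natural order.
Write $a|b$ if $b\notin f(X,\{a,b\})$, that is, if $a$ and $b$ are on
different levels. For $a<b<c$ outside $X$,
\begin{equation}
\label{eq:sep}
a|c\quad\text{iff}\quad a|b\ \text{ or }\ b|c .
\end{equation}

Fix one of the three cases: $X$ is empty, $1\in X$, or neither. Let
$u=\min([n]-X)$. For $b>u$ outside $X$, we have $u|b$ iff
$b\notin f(X,[n]-X)$. As $f$ is given by a rule, this can depend only on
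whether $b<\min X$. For $u<a<b$ outside $X$, the cell $[n]-(X\cup\{a,b\})$ has
least element $u$. So $a|b$ can depend only on the position of $\min X$ with
respect to $a$ and $b$. Neither statement depends on $n$.

In each of the first two cases there are thus two truth values, $p$ for $u|b$
and $q$ for $a|b$ with $u<a<b$. By~(\ref{eq:sep}), $q$ implies $p$. The three
possibilities are the three shapes.

In the third case $u=1$. Put $x=\min X$. There are five truth values:
\[
\begin{array}{lll}
p:\ u|b\ \ (b<x), & q:\ a|b\ \ (u<a<b<x), & t:\ a|b\ \ (x<a<b),\\[2pt]
r:\ u|b\ \ (x<b), & s:\ a|b\ \ (u<a<x<b). &
\end{array}
\]
Apply~(\ref{eq:sep}) to a set $X=\{x\}$ with three points on each side. We
find that $q$ implies both $p$ and $s$, that $t$ implies $s$, and that $r$
holds iff $p$ or $s$ does. If $s$ fails, then $q$ and $t$ fail and $r=p$,
which gives $\sF$ or $\sO$. If $s$ holds, so does $r$, and no level has points
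on both sides of $x$. Then $p$ and $q$ give a shape below $x$, and $t$ gives
$\sF$ or $\sL$ above $x$.

So there is a type that defines $f_\rho^n$ for all $n$. By the uniqueness in
Proposition~\ref{pr:form}, its rule is $\rho$.
\end{proof}

Let $\Sigma_\tau$ be the set of one-step postulates that $*_\tau$ satisfies in
an infinite language. By Proposition~\ref{pr:transfer}, it depends only on
$\tau$.

\begin{theorem}
\label{th:72}
A set of one-step postulates is AGM-consistent iff it is included in some
$\Sigma_\tau$. No $\Sigma_\tau$ is included in another. Hence there are exactly
72 maximal AGM-consistent sets of one-step postulates.
\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{th:rep} and
Proposition~\ref{pr:types}.

Let $D_\tau$ say: if $(\varphi_1,\dots,\varphi_6)$ is a partition, the trace on
it is $f_\tau$ on $[6]$, up to a permutation of $[6]$. This is a one-step
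postulate, since a trace is described by finitely many atomic statements. It
belongs to $\Sigma_\tau$, by the remark after Proposition~\ref{pr:rigid}. If
it also belongs to $\Sigma_{\tau'}$, then $f_\tau$ and $f_{\tau'}$ are
isomorphic on $[6]$. So it suffices to recover $\tau$ from the isomorphism
class of $f_\tau$ on $[6]$.

The {\em profile} of $X$ is the sequence of the sizes of its levels.
Isomorphisms preserve profiles. The profile of the empty set determines
$\sigma_0$. Consider the multiset of the profiles of the six singletons
$\{m\}$, written as strings of digits. For $m=1$ the profile is $5$, $14$ or
$11111$, as $\sigma_1$ is $\sF$, $\sO$ or $\sL$. If $\sigma_2$ is $\sF$, $\sO$
or $\sL\sL$, the other five profiles are all $5$, all $14$ or all $11111$,
respectively. In the remaining cases they are:
\[
\begin{array}{c|ccccc}
\sigma_2 & m=2 & m=3 & m=4 & m=5 & m=6\\ \hline
\sF\sF & 14 & 23 & 32 & 41 & 5\\
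\sO\sF & 14 & 113 & 122 & 131 & 14\\
\sL\sF & 14 & 113 & 1112 & 11111 & 11111\\
\sF\sL & 11111 & 2111 & 311 & 41 & 5\\
\sO\sL & 11111 & 11111 & 1211 & 131 & 14
\end{array}
\]
Each profile in the column $m=4$ occurs nowhere else, so its presence
determines $\sigma_2$. If none of these is present, the majority of the six
profiles determines $\sigma_2$. Removing the five profiles due to $\sigma_2$
leaves the one that determines $\sigma_1$.
\end{proof}

Under \Ks9, all severe revisions are determined by those of the inconsistent
theory, and hence by $\sigma_0$. So \Ks9 belongs to exactly three of the
maximal sets, those of types $(\sF,\sF,\sF)$, $(\sO,\sF,\sO)$ and
$(\sL,\sL,\sL\sL)$. The first is full meet revision and the last is a
maxichoice revision. For any other type, $D_\tau$ is AGM-consistent, but not
together with \Ks9. One therefore cannot replace \Ks{9^-} by \Ks9 in
Theorem~\ref{th:weak}.

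\begin{corollary}
\label{co:U}
The postulates \Ks{9^-} and \UU\ can be added together to any AGM-consistent
set of one-step postulates without loss of AGM-consistency.
\end{corollary}
\begin{proof}
We show that both hold for every type. For \Ks{9^-}, the proof of
Theorem~\ref{th:weak} applies. For \UU\ we need
$f_\tau(X\cup Y,A)\subseteq f_\tau(X,A)\cup f_\tau(Y,A)$. This is clear if $A$
meets $X\cup Y$, or if one of the three sets is empty. Otherwise we may assume
$\min X=\min(X\cup Y)$. By the first paragraph of the proof of
Proposition~\ref{pr:types}, $f_\tau(X,A)$ depends on $X$ only through $\min X$
and the condition $\min(V-X)\in A$, and it can only shrink when this condition
becomes true. If the condition holds for $X$, it holds for $X\cup Y$. Hence
$f_\tau(X\cup Y,A)\subseteq f_\tau(X,A)$.
\end{proof}

\begin{corollary}
Deciding whether a finite set of one-step postulates is AGM-consistent is
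coNP-complete.
\end{corollary}
\begin{proof}
Suppose that a postulate with $k$ atomic statements fails in $f_\rho^n$ under
some assignment. Each atomic statement is read as an inclusion between subsets
of $[n]$. Choose a nonempty $U\subseteq[n]$ that contains a counterexample to
each false inclusion and, for each statement $s\in T*t$, the least element of
each cell of $(T,t)$. At most $5k$ points are needed. For these pairs
$(X,A)$, restriction to $U$ preserves the pattern and the least elements of
the cells, so $f_\rho^U(X\cap U,A\cap U)=f_\rho^n(X,A)\cap U$. The postulate
therefore fails in $f_\rho^U$.

By Theorem~\ref{th:72} and Proposition~\ref{pr:transfer}, inconsistency is
thus certified by 72 assignments of polynomial size. For hardness, the
postulate $\Cn(t)\subseteq\Cn(\mathbf{true})$ is AGM-consistent iff $t$ is a
tautology.
\end{proof}

\section{Iterated revisions}
\label{sec:iter}

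\subsection{General postulates}

In this section languages are finite, and theories and formulas are identified
with their sets of models. We take the static viewpoint of~\cite{FL}: an
iterated revision is a repeated application of one function.

A {\em general postulate} is any first-order sentence about the structure that
consists of the subsets of $V$, with inclusion and a finite revision $f$. We
also write $X*A$ for $f(X,A)$. Thus \UU\ reads
\[
(X\cup Y)*A\subseteq(X*A)\cup(Y*A).
\]
For nonempty $U\subseteq V$, the restriction of $f$ to the subsets of $U$ is a
finite revision on $U$. It describes the same agent under the background
assumption $U$. A postulate holds {\em hereditarily} if it holds in all these
restrictions. A set of general postulates is {\em realizable} if, in every
finite language, it holds hereditarily for some AGM revision.

A general postulate is {\em plain} if it is a universal sentence whose terms
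are built from variables and $\emptyset$ by $\cup$, $\cap$, $-$ and $*$. A
plain postulate that holds, holds hereditarily. Examples are \UU, \Ks9 and
(C1)--(C4). For instance, (C2) says that $A\cap B=\emptyset$ implies
$(X*B)*A=X*A$.

Theorem~\ref{th:weak} does not extend to plain postulates. Under $\mathbf M$,
which is plain, the singletons are the sets $x$ with
$\emptyset*x=x\ne\emptyset$, so a plain postulate may refer to them. Consider
$\mathbf M$ together with the following condition on distinct singletons:
\[
\text{if }x*(a\cup b)=a,\text{ then }a*(x\cup b)=b .
\]
To realize both, and \UU, number the worlds and rank them cyclically, starting
after $\min X$. For $X=\emptyset$ use their given order. Now suppose that
\Ks{9^-} also held, with four distinct worlds $a,b,x,y$. The winner between
two worlds in a severe revision would not depend on the theory. If $a$ beats
$b$, the condition shows that $b$ beats both $x$ and $y$. It then shows that
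$x$ beats $y$ and that $y$ beats $x$, which is impossible.

\subsection{General postulates with \UU}

For $X\subseteq[n]$ and $a<b$ outside $X$, the {\em count} of $(X,a,b)$ is the
triple of the numbers of points of $X$ below $a$, between $a$ and $b$, and
above $b$. A {\em table} with threshold $t\ge1$ assigns to each triple in
$\{0,\dots,t\}^3$ one of the outcomes ``$a$ wins'', ``$b$ wins'' and ``tie''.
It is applied to a count after each entry larger than $t$ has been replaced by
$t$. A table defines a function on the subsets of each $[n]$. Its value at
$(X,A)$ is $X\cap A$ if this is nonempty, and otherwise the set of points of
$A$ that lose to no point of $A$. The restriction of this function to a subset
of size $m$ is a copy of the function on $[m]$.

\begin{proposition}
\label{pr:table}
A set $\Gamma$ of general postulates that contains \UU\ is realizable iff some
table defines, on every $[n]$, a finite revision satisfying $\Gamma$.
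\end{proposition}
\begin{proof}
Sufficiency follows from the last remark. Suppose that $\Gamma$ is realizable,
and fix $n$. Take a large language and a revision that satisfies $\Gamma$
hereditarily, and order the worlds. Colour each set of $m\le n$ worlds by the
restriction to it, transported to $[m]$ by the increasing bijection. Ramsey's
theorem~\cite{Ramsey} gives $n$ worlds among which the colour depends only on
$m$. By K\"onig's lemma there are therefore finite revisions $f_n$ on $[n]$,
for all $n$, that satisfy $\Gamma$ and such that every restriction of $f_n$ to
$m$ points is $f_m$, up to the increasing bijection.

The set $f_n(X,\{a,b\})$ can be computed in the restriction to
$X\cup\{a,b\}$. So the outcome between $a$ and $b$ depends only on the count.
Let $N$ be the set of counts for which $a$ wins. Suppose that $u\in N$, that
$v\ge u$ in each entry, and that $u$ and $v$ have their zeros in the same
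places. If $(X,a,b)$ has count $v$, then $X$ is the union of its subsets $Y$
for which $(Y,a,b)$ has count $u$. By repeated use of \UU,
\[
f_n(X,\{a,b\})\subseteq\bigcup_Y f_n(Y,\{a,b\})=\{a\}.
\]
So $v\in N$. The same argument applies to the set $N'$ of counts for which $b$
wins.

By Dickson's lemma~\cite{Dickson}, a set of triples of natural numbers has
finitely many minimal elements. Divide each of $N$ and $N'$ into eight parts,
according to the places of the zeros. Let $t\ge1$ bound all entries of the
minimal elements of all the parts. Replacing entries larger than $t$ by $t$
then affects membership in neither $N$ nor $N'$. Since a finite revision is
determined by the outcomes between pairs of points, the $f_n$ are defined by a
table with threshold $t$.
\end{proof}

\begin{theorem}
\label{th:dec}
\begin{enumerate}
\item It is decidable whether a finite set of general postulates that contains
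\UU\ is realizable.
\item Let $\Gamma$ be any realizable set that contains \UU. There is a number
$c$ such that, in every finite language, some AGM revision satisfies $\Gamma$
hereditarily and has the following property. Whenever $\neg\varphi\in K$,
there is a theory $K'\supseteq K$ with at most $c$ models such that
$K'*\varphi=K*\varphi$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, run two searches in parallel. One looks for a finite
language in which no AGM revision satisfies the postulates hereditarily. Each
language requires only a finite check. The other looks for a table as in
Proposition~\ref{pr:table}. For a given table, $a\in f(X,A)$ is expressed by a
first-order formula about $([n],<)$, with set parameters $X$ and $A$, that
does not depend on $n$. So the statement that $f$ is a finite revision
satisfying the postulates translates effectively into a monadic second-order
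sentence. By B\"uchi's theorem~\cite{Buchi}, it is decidable whether such a
sentence holds in all nonempty finite linear orders. By
Proposition~\ref{pr:table}, exactly one of the searches succeeds.

For the second part, take a table for $\Gamma$, with threshold $t$, and put
$c=4t$. Let $A$ be disjoint from $X$. If $A$ is empty, take $X'=\emptyset$.
Otherwise choose $a\in f(X,A)$. On each side of $a$, keep the first $t$ and
the last $t$ points of $X$, or all of them if there are fewer. Let $X'$ be the
set of points kept. For every other $b\in A$, the counts of the pair
$\{a,b\}$ with respect to $X$ and to $X'$ agree up to the threshold. So $b$
compares with $a$ in the same way in the two total preorders. In both, $a$ is
minimal in $A$, and the minimal points are those on the level of $a$. Hence
$f(X',A)=f(X,A)$.
\end{proof}

With $k$ propositional variables, the severe revisions by any one formula have
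at most $(2^k+1)^c$ different results in this model.
Equation~(\ref{eq:parikh}) requires at least $2^{2^{k-1}}-1$. So for large $k$
the model violates Parikh's postulate, however the worlds are labelled by
valuations.

\subsection{General postulates without \UU}

\begin{theorem}
\label{th:undec}
It is undecidable whether a finite set of plain postulates is realizable.
\end{theorem}
\begin{proof}
We use Berger's theorem~\cite{Berger} in its standard form for two symbols,
which is obtained by coding tiles as square blocks of bits. {\em Given $d$ and
a set $\mathcal M$ of $d\times d$ binary matrices, it is undecidable whether
there is a map $\gamma:\mathbb Z^2\to\{0,1\}$ all of whose $d\times d$ windows
belong to $\mathcal M$.} We construct three plain postulates that are
realizable iff $\gamma$ exists.

Write $\mu A$ for $\emptyset*A$, and put $A^{(0)}=A$ and
$A^{(i+1)}=A^{(i)}-\mu A^{(i)}$. The first postulate is
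\[
\mu A\subseteq B\quad\text{or}\quad\mu A\cap B=\emptyset .
\]
It says that the preorder for the empty set is a linear order, which we denote
by $<$. The singletons are then the sets $x$ with $\mu x=x\ne\emptyset$. We
use lower-case letters for variables subject to this condition. The second
postulate is
\[
\text{if }x,a,b\text{ are distinct, then }x*(a\cup b)=(a\cup b)-\mu(a\cup b).
\]
It says that the preorder for a singleton is the reverse of $<$. So $a*Y$ is
the last point of $Y$, if $Y$ is nonempty and disjoint from $a$. Consequently
the condition $Y<a<b<Z$, with $Y$ and $Z$ nonempty, can be expressed without
quantifiers: the four sets are nonempty and pairwise disjoint, and
\[
\mu((a*Y)\cup a)\ne a,\qquad\mu(a\cup b)=a,\qquad\mu(b\cup Z)=b .
\]
Let $m_{ij}$ be $1$ if $(Y^{(i)}\cup Z^{(j)})*(a\cup b)=a$, and $0$ otherwise.
The third postulate says: if $Y<a<b<Z$, and $Y^{(d-1)}$ and $Z^{(d-1)}$ are
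nonempty, then $(m_{ij})_{0\le i,j<d}\in\mathcal M$.

Suppose that the postulates are realizable, and let $n\ge d$. In a language
with at least $2n+2$ worlds choose $Y<a<b<Z$, where $Y$ and $Z$ have $n$
points each. Applied to the pairs $Y^{(i)}$, $Z^{(j)}$, the third postulate
shows that all windows of $(m_{ij})_{0\le i,j<n}$ belong to $\mathcal M$.
Since $n$ is arbitrary, $\gamma$ exists by compactness.

Suppose, conversely, that $\gamma$ exists, and order the worlds of a finite
language. Use this order for the empty set, and its reverse for singletons. If
$X$ has at least two points, rank the maximal intervals disjoint from $X$ one
after the other. Within an interval that has $k$ points of $X$ below it and
$l$ above it, use the given order if $\gamma(-k,-l)=1$, and its reverse
otherwise. This defines an AGM revision that satisfies the first two
postulates. Under the hypothesis of the third, $Y^{(i)}\cup Z^{(j)}$ has at
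least two points, and $a$ and $b$ lie in one interval. So
$m_{ij}=\gamma(i-|Y|,\,j-|Z|)$, and the matrix is a window of $\gamma$.
\end{proof}

\section{Closing remarks}
\label{sec:close}

\subsection{The status of minimal influence}

Freund and Lehmann acknowledged that \Ks9 is at odds with intuition, and
suspected that the source of the conflict lay in the AGM framework itself. The
results above support this diagnosis. They do not show that an agent ought to
forget, and revisions that retain a great deal certainly exist. They show
that one-step postulates cannot separate those revisions from the forgetful
ones. Whatever one-step postulates an AGM revision on an infinite language
satisfies, one of the 72 satisfies them too. A postulate that enforces
retention must use further means, such as the vocabulary of the formulas.

The postulate \UU\ has a special place. By Corollary~\ref{co:U}, adopting it
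never creates an inconsistency among one-step extensions of AGM. By
Theorems~\ref{th:dec} and~\ref{th:undec}, adopting it makes the realizability
of general postulates decidable.

\subsection{Future work}

Section~\ref{sec:iter} concerns finite languages, and postulates that hold
hereditarily. We do not know whether decidability under \UU\ survives if
either restriction is lifted. The procedure of Theorem~\ref{th:dec} also comes
with no bound on its running time.

The proof of Theorem~\ref{th:rep} uses the Boolean structure of classical
logic. It would be interesting to know whether one-step postulates can enforce
retention in weaker logics, such as Horn logic.

\end{document}
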